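# A Single-Shift Proof of the Projection Formula for the Truncated Monotone Cone

Claude

*Autonomous unpublished manuscript*

***Abstract*—Richter, Geyer and Morari showed that the Euclidean projection on the set of ordered vectors with a common lower and a common upper bound is obtained by projecting on the monotone cone and then clipping. We prove this theorem, in every dimension and for finite or infinite bounds, directly from the definition of a nearest point. If the formula failed, the two projections could be shifted towards each other on one run of consecutive entries, and one of them would come closer to the data. Unlike the shortest earlier proofs known to us, the argument needs no optimality criterion and no property of the clipping residual. It extends to arbitrary order constraints, separable convex costs and fixed-point grids containing the finite bounds, provided that both minimizers exist and one of them is unique.**

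***Index Terms*—Projection, truncated monotone cone, isotonic regression, exchange argument, fixed-point arithmetic.**

## I. Introduction

Order constraints arise whenever the decision variables are the times of successive events. In model predictive pulse pattern control, the events are the switching transitions of a power converter, which must keep their order and fall within a given time window. A gradient method for this problem projects on such a feasible set in every iteration.

The FPGA design of Richter, Geyer and Morari [1] splits this projection into two stages, the first restoring the order and the second enforcing the window. Their main theorem states that the splitting is exact. This paper gives a simpler proof of that theorem.

### A. Projection Problem Setup

Let $m\ge1$ and $-\infty\le\underline{x}\le\overline{x}\le\infty$, and write $[\underline{x},\overline{x}]$ for the set of real numbers between the two bounds. The monotone cone, the box and the truncated monotone cone are

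$$
\mathbb{K}=\{y\in\mathbb{R}^m \mid y_1\le\dots\le y_m\},\qquad
\mathbb{B}=[\underline{x},\overline{x}]^m,\qquad
\overline{\mathbb{K}}=\mathbb{K}\cap\mathbb{B}. \tag{1}
$$

Vectors in $\mathbb{K}$ are called *ordered*. For a nonempty closed convex set $\mathbb{C}$, let $\pi_{\mathbb{C}}(z)$ be the point of $\mathbb{C}$ nearest to $z$ in the Euclidean norm. In particular, $\pi_{\mathbb{B}}$ *clips* each entry, i.e. replaces it by the nearest point of $[\underline{x},\overline{x}]$. The formula of [1, Theorem 1] is

$$
\pi_{\overline{\mathbb{K}}}(z)=\pi_{\mathbb{B}}(\pi_{\mathbb{K}}(z)). \tag{2}
$$

### B. Requirements on the Proof

*a) Generality:* The proof must cover every dimension, every point $z$ and all bounds for which $\overline{\mathbb{K}}$ is nonempty.

*b) Prerequisites:* Nothing may be assumed about the projections beyond their existence and their definition as nearest points. This excludes duality, general optimality criteria and structural results on isotonic regression.

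### C. Review of Existing Proofs

Write $p=\pi_{\mathbb{K}}(z)$ and $q=\pi_{\mathbb{B}}(p)$. The short proofs known to us all convert an optimality certificate for $p$ into one for $q$.

Németh and Németh [2] treat the case $\underline{x}=0$, $\overline{x}=\infty$. They observe that both $q$ and the residual $p-q$ are ordered, and they apply Moreau's decomposition theorem twice. The proof in [1] uses the same two observations for general bounds, together with primal-dual optimality conditions for conic programs.

Two recent proofs are shorter. They rest on the criterion that a point $c\in\mathbb{C}$ equals $\pi_{\mathbb{C}}(z)$ if and only if

$$
(z-c)^T(y-c)\le0\quad\text{for all } y\in\mathbb{C}. \tag{3}
$$

Chen and Peres [3, §5.3.1], working with symmetric bounds, recall that $p$ equals the mean of $z$ on each of its maximal constant blocks. This gives $(z-p)^T(p-q)=0$, so that the inequalities (3) for $\mathbb{K}$ and $\mathbb{B}$ add up to the one for $\overline{\mathbb{K}}$. Asgari [4, Lemma 4.2], working with weights and the bounds $0$ and $1$, needs no block means in the clipping step. Since $p-q$ is ordered, so is $y+p-q$ for every $y\in\overline{\mathbb{K}}$. Testing (3) for $\mathbb{K}$ with this vector and adding (3) for $\mathbb{B}$ yields (3) for $\overline{\mathbb{K}}$. This is the simplest earlier proof that we know, and it is our benchmark.

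The formula itself appeared in statistics before [1]; see, e.g., [5, Lemma 1]. General conditions for splitting a proximal map into two stages are studied in [6].

### D. Contribution and Outline of the Paper

Section II proves (2) without a certificate. We compare the two nearest points with each other and show that any failure of (2) allows one of them to be improved. The only computation is the expansion of two squares, from which $z$ cancels.

Section III, which is not needed for the main theorem, carries the argument over to fixed-point grids, general order constraints and separable convex costs under a uniqueness assumption. Section IV compares the ingredients of the proofs, and Section V points to future work.

## II. Projection on the Truncated Monotone Cone

A run of consecutive entries of an ordered vector can be raised slightly if there is room at its right end, and lowered slightly if there is room at its left end. We therefore let one projection choose the right end of a run and the other projection choose the left end.

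**Theorem 1** (Projection on Truncated Monotone Cone [1])**.** *Let the set $\overline{\mathbb{K}}$ in* (1) *be nonempty. Then $\pi_{\overline{\mathbb{K}}}(z)=\pi_{\mathbb{B}}(\pi_{\mathbb{K}}(z))$ for every $z\in\mathbb{R}^m$.*

*Proof.* Let $x=\pi_{\overline{\mathbb{K}}}(z)$ and $p=\pi_{\mathbb{K}}(z)$, and suppose that some $x_i$ is not the point of $[\underline{x},\overline{x}]$ nearest to $p_i$. Then $x_i\ne p_i$, and $x_i$ can move a little towards $p_i$ within this interval. Name the two vectors $u$ and $v$ so that $u_i<v_i$. Let $j$ be the first index with $v_j=v_i$ and $k$ the last index with $u_k=u_i$. Then $j\le i\le k$ and

$$
u_l\le u_i<v_i\le v_l\qquad\text{for } j\le l\le k. \tag{4}
$$

Raise $u_j,\dots,u_k$ and lower $v_j,\dots,v_k$ by a small $\varepsilon>0$. Both vectors stay ordered, because $u_k<u_{k+1}$ if $k<m$, and $v_{j-1}<v_j$ if $j>1$. The vector $x$ stays in $\mathbb{B}$, because $x_i$ stays in the interval and, by (4), $u_i$ is the largest raised entry and $v_i$ the smallest lowered one. But $\|u-z\|^2+\|v-z\|^2$ changes by

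$$
2\varepsilon\sum_{l=j}^{k}(u_l-v_l+\varepsilon), \tag{5}
$$

which is negative for $\varepsilon<v_i-u_i$. So one of the two projections has come closer to $z$ within its own feasible set, a contradiction. $\square$

**Remark 1.** *The devices in this proof are classical. Shifting a fit on the intersection of an upper and a lower set underlies the min-max formula of isotonic regression [7, Ch. 1], and moving two vectors in opposite directions is a standard exchange step in discrete convex analysis [8]. No result from these sources is used. Our contribution is to take the two ends of the run from the two different projections, so that one shift proves* (2).

**Remark 2.** *The check that $x$ stays in $\mathbb{B}$ uses that all entries have the same bounds, and the formula can fail otherwise. For $z=(2,0)$ and the bounds $y_1\le0$, $y_2\le1$, clipping $\pi_{\mathbb{K}}(z)=(1,1)$ gives $(0,1)$, whereas $(0,0)$ is feasible and closer to $z$.*

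## III. Fixed-Point Aspects and General Costs

In fixed-point arithmetic, the entries lie on a grid $\delta\mathbb{Z}$ with $\delta>0$. Nearest points on a grid need not satisfy (3). For example, the integer nearest to $z=1/3$ is $c=0$, and (3) fails at $y=1$. The proofs of Section I-C therefore do not carry over as written. The shift does, and it also requires neither a total order nor a quadratic cost.

Let $\mathbb{D}$ be $\mathbb{R}$ or $\delta\mathbb{Z}$, let $E\subseteq\{1,\dots,m\}^2$, and define

$$
\mathbb{K}_E=\{y\in\mathbb{D}^m\mid y_r\le y_s\text{ for all }(r,s)\in E\}.
$$

**Proposition 1.** *Let the finite ones among $\underline{x},\overline{x}$ belong to $\mathbb{D}$, and let $f(y)=\sum_{l=1}^m f_l(y_l)$ with convex functions $f_l:\mathbb{R}\to\mathbb{R}$. Suppose that $p$ minimizes $f$ over $\mathbb{K}_E$, that $x$ minimizes $f$ over $\mathbb{K}_E\cap\mathbb{B}$, and that at least one of these two problems has a unique minimizer. Then $x=\pi_{\mathbb{B}}(p)$.*

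*Proof.* Suppose not, and choose $i$, $u$ and $v$ as in the proof of Theorem 1. In place of the run, use the set

$$
S=\{l\mid u_l\le u_i\text{ and }v_l\ge v_i\},
$$

which contains $i$. Let $\varepsilon$ be the smallest positive difference between two numbers taken from the entries of $u$, the entries of $v$ and the finite bounds. Then $\varepsilon\in\mathbb{D}$. Obtain $u'$ by raising $u$ on $S$ by $\varepsilon$, and $v'$ by lowering $v$ on $S$ by $\varepsilon$.

The vector $u'$ can violate a constraint $(r,s)\in E$ only if $r\in S$ and $s\notin S$. In that case $v_s\ge v_r\ge v_i$, which forces $u_s>u_i\ge u_r$, so that $u_r+\varepsilon\le u_s$. Likewise, $v'$ can violate it only if $s\in S$ and $r\notin S$. In that case $u_r\le u_s\le u_i$, which forces $v_r<v_i\le v_s$, so that $v_r\le v_s-\varepsilon$. Hence $u',v'\in\mathbb{K}_E$.

If $x=u$, then $u_i<\overline{x}$, so $u_l+\varepsilon\le u_i+\varepsilon\le\overline{x}$ on $S$. If $x=v$, then $v_i>\underline{x}$, so $v_l-\varepsilon\ge v_i-\varepsilon\ge\underline{x}$ on $S$. Each shifted vector is therefore feasible for its own problem.

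For $l\in S$, put $\theta=\varepsilon/(v_l-u_l)\in(0,1]$. Convexity gives

$$
\begin{aligned}
f_l(u_l+\varepsilon)&\le(1-\theta)f_l(u_l)+\theta f_l(v_l),\\
f_l(v_l-\varepsilon)&\le\theta f_l(u_l)+(1-\theta)f_l(v_l).
\end{aligned}
$$

Summing yields $f(u')+f(v')\le f(u)+f(v)$. Since $u$ and $v$ are minimizers, so are $u'$ and $v'$. Both problems thus have two distinct minimizers, contrary to the assumption. $\square$

**Remark 3.** *Clipping under convex losses is known; see, e.g., [9, Observation 12]. Proposition 1 is included to show how little structure the shift uses. Its uniqueness assumption cannot simply be dropped, as $f=0$ shows.*

## IV. Comparison With Existing Proofs

Table I lists the facts on which the proofs for two-sided bounds rely. For [4], only the clipping step is counted.

TABLE I
INGREDIENTS OF THE PROOFS, WITH $p=\pi_{\mathbb{K}}(z)$ AND $q=\pi_{\mathbb{B}}(p)$

| Ingredient | Richter et al. [1] | Chen and Peres [3] | Asgari [4] | Section II |
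|---|---|---|---|---|
| Necessary criterion at $p$ | conic duality | (3) | (3) | none |
| Sufficient criterion at $q$ | conic duality | (3) | (3) | none |
| Inequality (3) for the box | no | yes | yes | no |
| $q$ is ordered | yes | yes | yes | no |
| Property of $p-q$ | ordered | orthogonal to $z-p$ | ordered | none |
| Remaining work | complementarity | block means, one sum | feasibility of $y+p-q$, one sum | feasibility of the shift, expansion (5) |

Once (3) is granted, the proofs in [3] and [4] also take only a few lines, so the saving lies in the ingredients rather than in printed length. The necessity of (3) is itself proved by making a small feasible move and expanding a square. The earlier proofs start from that step and must then analyze the clipped vector, transfer the certificate and invoke sufficiency. In Section II, one such step, applied to both projections at once, is the whole proof.

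## V. Future Work

Proposition 1 concerns exact minimizers on a grid, whereas the implementation in [1] approximates the first stage by one warmstarted dual gradient step. We have not examined whether an exact grid minimizer can be computed within the same budget of clock cycles and multipliers.

## References

[1] S. Richter, T. Geyer, and M. Morari, "Resource-efficient gradient methods for model predictive pulse pattern control on an FPGA," *IEEE Trans. Control Syst. Technol.*, vol. 25, no. 3, 2017.

[2] A. B. Németh and S. Z. Németh, "How to project onto the monotone nonnegative cone using Pool Adjacent Violators type algorithms," arXiv:1201.2343, 2012.

[3] Y. Chen and Y. Peres, "Cutoff for random transpositions on Dyck paths," arXiv:2612.20487, 2026.

[4] K. Asgari, "Optimal regret for online storage control via cumulative policies," arXiv:2609.21262, 2026.

[5] Z. Fang and N. Meinshausen, "LASSO ISOtone for high dimensional additive isotonic regression," arXiv:1006.2940, 2010.

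[6] Y.-L. Yu, "On decomposing the proximal map," in *Advances in Neural Information Processing Systems 26*, 2013, pp. 91–99.

[7] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk, *Statistical Inference under Order Restrictions*. New York: Wiley, 1972.

[8] K. Murota, *Discrete Convex Analysis*. Philadelphia: SIAM, 2003.

[9] B. Ghazi, P. Kamath, R. Kumar, and P. Manurangsi, "Private isotonic regression," arXiv:2210.15175, 2022.
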